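# On the Statistical Cost of Fairness Axioms in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In welfare-centric fair reinforcement learning, an agent serves $g$ beneficiaries and must optimize whichever welfare function an adversary selects from a class. We determine how the sample complexity depends on the *axioms* that define the class. Take $S$ states, $A$ actions, effective horizon $H$, and values normalized to $[0,1]$. For the Lipschitz welfare functions that respect inverse stochastic dominance of degree $k$, the minimax number of simulator calls is

$$\tilde\Theta\Big(\frac{SAH}{\varepsilon^2}\min\{S,\,g,\,\varepsilon^{-1/k}\}\Big).$$

In large problems, anonymity thus gives the rate $\varepsilon^{-3}$, the Pigou-Dalton principle gives $\varepsilon^{-5/2}$, and third-degree dominance gives $\varepsilon^{-7/3}$. The Gini family is as hard as the entire Pigou-Dalton class, whereas Lipschitz power means have rate $\varepsilon^{-2}$. Episodic exploration without a simulator attains the same rates when $\varepsilon\le H^{-4}$. The lower bounds also hold for adversarial-fair KWIK learning.

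**Keywords:** Fair RL · Gini Welfare · Transfer Principles · Minimax Sample Complexity

## 1 Introduction

A society may agree on principles of fairness long before it agrees on a formula. Cousins et al. (2024) build this into reinforcement learning (RL) by letting an adversary choose the welfare function anew at every step. Their $E^4$ algorithm serves all Lipschitz welfare functions with $\tilde O(S^2AH^3/\varepsilon^3)$ exploration actions, in our normalization.

Lipschitz continuity, however, says nothing about fairness. The functions that motivate the model, namely Gini and power-mean welfare, are *anonymous*, and they favor *transfers* from the better off to the worse off. These properties play no part in the analysis of $E^4$. We ask what it costs to learn for the welfare functions that are actually fair.

We find that each axiom in a classical hierarchy lowers the exponent of $1/\varepsilon$ by a definite amount, and that no fixed level of the hierarchy reaches the usual exponent 2. Our contributions are as follows.

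1. Section 3 gives the minimax sample complexity at every level of the hierarchy. It is tight in $S$, $A$, $H$, $g$, and $\varepsilon$ up to logarithmic factors.
2. The two standard fair families separate. Gini welfare has exponent $5/2$, and Lipschitz power means have exponent $2$.
3. Section 4 gives a learner for an *arbitrary* Lipschitz class, concave or not. Its overhead over scalar RL is the logarithm of the number of utility vectors needed to serve the class.
4. We extend the learner to episodic exploration, with no lower-order term quadratic in $S$.

### 1.1 Related Work

Siddique et al. (2020) and Mandal and Gan (2022) study RL for a fixed Gini objective. General guarantees for vector-valued MDPs carry a factor $\min\{S,g\}$ (Wu et al., 2021; Yu et al., 2021; Miryoosefi and Jin, 2022). For *linear* objectives this factor can be avoided. Finite lists of rewards cost only a logarithm (Zhang et al., 2020; Chen and Zhang, 2026), and Wang (2026) shows that $\tilde\Theta(SAH/\varepsilon^2)$ simulator calls serve all weighted sums. We show that Wang's rate is impossible for Gini welfare. We also show that the factor $\min\{S,g\}$ is unnecessary there once it exceeds $\varepsilon^{-1/2}$.

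Several of our tools come from earlier work. Lemma 4.3 adapts the chaining argument of Wang (2026), which uses the leave-one-out device of Agarwal et al. (2020), to unequal sample counts. Reaching a target vector by a no-regret method follows Syed and Schapire (2007) and Miryoosefi and Jin (2022). The latter draw new episodes for each target, whereas we replay one stored table for exponentially many targets, using queues as in Mandel et al. (2016). Our exploration rule uses the weights of Jin et al. (2018). Like Chen and Zhang (2026), it keeps evaluation data apart from the data that guide exploration.

Kim et al. (2025) construct small portfolios for power means. Our portfolio bound is a discrete relative of the entropy bound for $k$-monotone functions (Gao and Wellner, 2009). The transitions of our hard instance combine slow exits (Azar et al., 2013) with paired outcomes (Jin et al., 2020), and action codes also appear in Wang (2026). The new step in the lower bound is to recover these transitions using only anonymous, transfer-respecting welfare functions.

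### 1.2 Background

**Reinforcement Learning** An MDP has $S$ states, $A$ actions, discount $\gamma$, and effective horizon $H=1/(1-\gamma)$. A state-action pair $x$, whose state is $s_x$, yields a successor drawn from $P_x$ and a reward in $[0,1]^g$ with mean $\mathbf R(x)$. Both distributions are unknown. For a policy $\pi$, possibly randomized and history-dependent, let

$$d^\pi_s(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\mathbb 1\{x_t=x\}\,\Big|\,s_0=s\Big],\qquad \mathbf V^\pi(s)=\frac1H\sum_x d_s^\pi(x)\mathbf R(x).$$

The set $\mathcal V(s)$ of attainable value vectors is the convex hull of the values of deterministic stationary policies (Puterman, 1994). A *mixture* draws one such policy at the start and follows it.

**On Welfare** A welfare function is a map $\mathrm W:\mathbb R^g_{\ge0}\to\mathbb R$. Lipschitz constants refer to $\|\cdot\|_\infty$. A policy is *$\varepsilon$-optimal for $(s,\mathrm W)$* if $\mathrm W(\mathbf V^\pi(s))\ge\max_{\mathcal V(s)}\mathrm W-\varepsilon$. Tolerance $\varepsilon'$ in the units of Cousins et al. (2024) corresponds to $\varepsilon=\varepsilon'(1-\gamma)/(\lambda R_{\max})$.

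Let $v^\uparrow$ be $v$ sorted in ascending order, and let $(\Sigma v)_j=v_1+\dots+v_j$.

**Definition 1.1 (Fairness of Degree $k$).** *For $k\ge1$ and $1\le j\le g$, let*

$$\mathrm G_{k,j}(v)=\frac{(\Sigma^{k-1}v^\uparrow)_j}{(\Sigma^{k-1}\mathbf 1)_j}.$$

*Write $v\succeq_k v'$ if $\mathrm G_{k,j}(v)\ge \mathrm G_{k,j}(v')$ for all $j$, and $\mathrm G_{l,g}(v)\ge \mathrm G_{l,g}(v')$ for $2\le l<k$. Let $\mathcal F_k$ be the class of 1-Lipschitz welfare functions that are monotone in $\succeq_k$. Let $\mathcal G_k\subseteq\mathcal F_k$ be the convex hull of $\mathrm G_{k,1},\dots,\mathrm G_{k,g}$.*

These orders are finite-population forms of inverse stochastic dominance (Muliere and Scarsini, 1989; Aaberge et al., 2013), and $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$.

- $\mathcal F_1$ consists of the monotone anonymous functions, and $\mathcal G_1$ of the rank-weighted averages.
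- $\mathcal F_2$ adds the Pigou-Dalton transfer principle (Shorrocks, 1983), and $\mathcal G_2$ is exactly the Gini family (Weymark, 1981).
- $\mathcal F_3$ expresses positional transfer sensitivity, under which a transfer counts for more at lower ranks (Zoli, 1999).

The *power means* are $\mathrm W_p(v)=(\frac1g\sum_i v_i^p)^{1/p}$, with the usual limiting cases. Throughout, $\iota=\ln\frac{3SAgH}{\varepsilon\delta}$, and $\tilde O$ hides polynomials in $\iota$ and $k$. The letters $c$ and $C$ denote small and large absolute constants, which may differ between uses.

## 2 Two Illustrative Examples

These informal examples explain the exponent. Appendix A.6 makes them rigorous.

**Example 2.1 (Equalizing Requires Estimating).** *A random step leads to one of $2M$ outcomes, with probabilities $(1\pm\beta\xi_j)/2M$, where the signs $\xi_j$ are unknown. In each outcome, the agent's action moves utility between the two poorest beneficiaries.*

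Egalitarian welfare penalizes any expected net transfer between these two. An agent with no other concerns makes no transfers and needs no data. Now suppose that other beneficiaries want a particular pattern $\sigma\in\{\pm1\}^M$ of actions, which creates an imbalance $\beta\langle\xi,\sigma\rangle/M$. The agent must cancel the imbalance, so its policy reveals an estimate of it. If every pattern can be requested, the answers reveal most of $\xi$. For $\beta\approx\varepsilon$, this takes about $M/\varepsilon^2$ samples.

**Example 2.2 (Axioms Limit the Requests).** *Place $M$ beneficiaries at utilities spaced about $1/M$ apart, and request a pattern by perturbing their rank weights.*

Each utility can move by about $1/M$ without changing rank. Arbitrary weights can be perturbed independently by about $M^{-1}$, decreasing weights by $M^{-2}$, and the weights of $\mathcal G_k$ by $M^{-k}$. A pattern is therefore worth about $M\cdot M^{-1}\cdot M^{-k}$, and the agent must honor it when $M\lesssim\varepsilon^{-1/k}$.

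## 3 Models of Fair Learning and Their Sample Complexity

We consider three kinds of access to the environment. In each, welfare functions may be chosen adaptively.

**Definition 3.1 (Fair Learners).** *A learner for a class $\mathcal W$ has sample complexity $m$ if, for every MDP and adversary, the following holds with probability at least $1-\delta$. The learner observes at most $m$ transitions in total, and every policy that it returns for a query $(s,\mathrm W)$, with $\mathrm W\in\mathcal W$, is $\varepsilon$-optimal. The protocol is one of the following.*

1. ***Simulator:*** *The learner samples state-action pairs adaptively, and then answers all queries.*
2. ***Episodic:*** *At each query, the learner either answers or explores for a positive number of steps from the queried state. The sequence of queried states is arbitrary and unknown to the learner, but fixed in advance.*
3. ***KWIK-AF*** *(Cousins et al., 2024): At each query, the learner either answers or explores for one step. After exploration, the next query is at the successor state. After an answer, the adversary chooses the next state.*

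**Theorem 3.2 (The Cost of Each Axiom).** *Let $S\ge3$, $A\ge2$, $\gamma\ge\frac12$, $\varepsilon\le\frac1{28}$, and $\delta\le\frac1{10}$. Suppose $\mathcal G_k\subseteq\mathcal W\subseteq\mathcal F_k$, and set*

$$m_k=\frac{SAH}{\varepsilon^2}\min\{S,\,g,\,\varepsilon^{-1/k}\}.$$

1. *In all three protocols, every learner for $\mathcal W$ has sample complexity at least $c\,m_k/\ln A$.*
2. *Some simulator learner has sample complexity $\tilde O(m_k)$.*
3. *Some episodic learner has sample complexity $\tilde O\big((1+H^4\varepsilon)\,m_k\big)$.*

*For any nonempty family of power means with Lipschitz constants at most a fixed $\lambda$, the same claims hold with $SAH/\varepsilon^2$ in place of $m_k$.*

*Proof Sketch.* The lower bound embeds order $SA$ copies of example 2.1 in one MDP and addresses them as in example 2.2. The upper bounds combine lemma 4.2 with theorem 4.5. Appendix A.6 has the full proof. □

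The lower bound allows arbitrary history-dependent policies and known rewards. The upper bounds return mixtures. We do not prove a matching upper bound in the KWIK-AF protocol, and section 5 explains the obstacle.

## 4 Algorithms for Learning a Welfare Class

Section 4.1 reduces a welfare class to a list of target utility vectors. Section 4.2 reaches every target from one dataset, and section 4.3 collects that dataset. Full proofs are in appendix A.

### 4.1 On Welfare Portfolios

**Definition 4.1 (Portfolio Number).** *An $\eta$-portfolio of a nonempty compact set $K\subseteq[0,1]^g$ is a finite set $\mathcal U\subseteq K$ such that $\max_{\mathcal U}\mathrm W\ge\max_K\mathrm W-\eta$ for all $\mathrm W\in\mathcal W$. Let $\mathsf N(\mathcal W,\eta)$ be the least size that suffices for every $K$.*

**Lemma 4.2 (Portfolio Sizes).** *Let $\eta\in(0,1)$.*

1. *Every 1-Lipschitz class has $\mathsf N\le\lceil1/\eta\rceil^g$.*
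2. *Every family of power means has $\mathsf N\le1+1/\eta$.*
3. *$\ln\mathsf N(\mathcal F_k,\eta)=O\big(k^2\eta^{-1/k}\ln^2(2g/\eta)\big)$.*

### 4.2 The Portfolio Replay Algorithm

Fix a 1-Lipschitz class $\mathcal W$, and set

$$\eta=\frac\varepsilon{16},\qquad D=\min\{S,\,1+\ln\mathsf N(\mathcal W,\eta)\},\qquad \theta=\frac{c\,\eta^2}{D\iota^4},$$

$$L=\Big\lceil H\ln\frac{3H}\theta\Big\rceil,\qquad T=\Big\lceil\frac{CD\iota}{\eta^2}\Big\rceil,\qquad n_0=\lceil CHD\iota^2\rceil.$$

Sample counts $n(x)$ *cover* a state $s$ if

$$\min_x n(x)\ge n_0\qquad\text{and}\qquad\max_\pi\sum_x\frac{d^\pi_s(x)}{n(x)}\le\theta.\tag{1}$$

A *table* holds $n(x)$ independent samples from each pair $x$. Algorithm 1 uses three independent tables. We write $\pi_w$ for a deterministic stationary policy that is optimal in the empirical model for a sparse rounding of the linear objective $w$. The rounding is specified in appendix A.3.

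**Algorithm 1** Portfolio Replay from state $s$

1. Estimate mean rewards $\hat{\mathbf R}$ from table 1 and transitions $\hat P$ from table 2. Let $\hat{\mathcal V}$ be the attainable set from $s$ in this model.
2. If $D=S$, answer each $\mathrm W$ with an empirically optimal mixture, and skip the remaining steps.
3. Choose an $\eta$-portfolio $\mathcal U$ of $\hat{\mathcal V}$ with at most $\mathsf N(\mathcal W,\eta)$ points.
4. For each $u\in\mathcal U$, rewind table 3, and for $t=1,\dots,T$:
   - Let $w_t$ be the average of the $2g$ vectors $e\in\{\pm e_1,\dots,\pm e_g\}$, weighted in proportion to $\exp\big(\eta\sum_{t'<t}e\cdot(u-Z_{t'})\big)$.
   - Simulate $\pi_{w_t}$ from $s$, reading the next unused transition from table 3 at each pair. After each step, stop with probability $1-\gamma$. Stop in any case after $L$ steps.
   - Let $Z_t=\hat{\mathbf R}(x)$ for the last pair $x$ played.
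5. Answer $\mathrm W$ with the uniform mixture of $\pi_{w_1},\dots,\pi_{w_T}$ from the run for some $u\in\operatorname{argmax}_{\mathcal U}\mathrm W$.

The algorithm fails if table 3 runs out. The empirical model is trusted only for linear objectives, and the replay corrects its errors in individual utilities. Each replay has the law of an online run with fresh data, so a union bound over $\mathcal U$ covers all queries.

Let $h(w)=\max_{v\in\mathcal V(s)}w\cdot v$ and $\hat h(w)=\max_{v\in\hat{\mathcal V}}w\cdot v$.

**Lemma 4.3 (Linear Objectives; after Wang, 2026).** *Suppose that $\hat{\mathbf R}=\mathbf R$ and that fixed counts $n$ cover $s$. With probability at least $1-\frac\delta{6S}$, every $w$ with $\|w\|_1\le1$ satisfies*

$$w\cdot\mathbf V^{\pi_w}(s)\ge\hat h(w)-3\eta\qquad\text{and}\qquad h(w)\le\hat h(w)+3\eta.$$

**Proposition 4.4 (Planning for a Whole Class).** *Suppose that fixed counts $n$ cover $s$. With probability at least $1-\frac\delta{2S}$, algorithm 1 returns a $14\eta$-optimal policy for every $\mathrm W\in\mathcal W$.*

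### 4.3 Exploration and Theoretical Analysis

With a simulator, equal counts cover every state. In the episodic protocol, the counts must be found by exploration while remaining independent of the tables. Set

$$\ell=C\iota,\qquad B=\lceil10L^3\ell+48n_0/L\rceil,\qquad \phi=\min\Big\{\frac{B\theta}{144},\frac\eta{2L}\Big\}.$$

The learner maintains numbers $Q_h(x)$ for $0\le h<L$, initially 1. Let $U_h(s)=\max_aQ_h(s,a)$ and $U_L=0$.

When queried at $s$ with $U_0(s)>\phi$, it tosses a fair coin to label the episode *pilot* or *reserve*, and follows the greedy policy of $Q$ for $L$ steps. Reserve samples fill the tables and have no effect on exploration.

Let $\nu(x)$ count all pilot visits to $x$. After each pilot episode, every $(x,h)$ with $t\ge1$ pilot visits at step $h$ is updated by

$$Q_h(x)\leftarrow\min\Big\{Q_h(x),\ \frac B{\nu(x)}+\Big(1+\frac1L\Big)\sum_{i=1}^t\alpha_t^iY_i+\frac{4L^2\ell}t\Big\}.\tag{2}$$

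Here $Y_i$ is the value of $U_{h+1}$ at the successor on the $i$th such visit, as it stood during that episode. The weights are $\alpha^i_t=\frac{L+1}{L+i}\prod_{j=i+1}^t\frac{j-1}{L+j}$.

When $U_0(s)\le\phi$, the learner answers using algorithm 1. It treats pairs with $\nu(x)<BL$ as terminal, as detailed in appendix A.5.

**Theorem 4.5 (Learning Any Lipschitz Class).** *Every 1-Lipschitz class $\mathcal W$ has a simulator learner with sample complexity $\tilde O(SAHD/\varepsilon^2)$. It also has an episodic learner with sample complexity $\tilde O\big((1+H^4\varepsilon)SAHD/\varepsilon^2\big)$.*

*Proof Sketch.* A small value of $U_0(s)$ certifies coverage, except on pairs that are rarely reached. A potential argument bounds the number of episodes that start with a large value. The pilot counts are independent of the reserve samples, so proposition 4.4 applies. □

## 5 Conclusion

The axioms that a society accepts determine how much experience an agent needs in order to serve every welfare function consistent with them. When $S$ and $g$ are large, dominance of degree $k$ gives the exponent $2+1/k$. In particular, the choice between the Gini and power-mean families has a polynomial statistical cost.

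Three questions remain. First, we do not know whether the lower bounds are attained in the full KWIK-AF protocol. There the adversary can choose states after seeing stored samples, which destroys the independence that replay needs. Second, our policies randomize once at the start, and we do not know whether stationary policies attain the same rates. Third, we count samples only, and make no claim of computational efficiency.

## References

R. Aaberge, T. Havnes, and M. Mogstad. A theory for ranking distribution functions. IZA Discussion Paper 7738, 2013.

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*, 2020.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

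C. Cousins, K. Asadi, E. Lobo, and M. L. Littman. On welfare-centric fair reinforcement learning. In *Reinforcement Learning Conference*, 2024.

F. Gao and J. A. Wellner. On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Science in China Series A*, 52, 2009.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe, and S. Gupta. Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. In *ICML*, 2025.

D. Mandal and J. Gan. Socially fair reinforcement learning. arXiv:2208.12584, 2022.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. In *AAAI*, 2016.

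S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. In *ICML*, 2022.

P. Muliere and M. Scarsini. A note on stochastic dominance and inequality measures. *Journal of Economic Theory*, 49:314–323, 1989.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

A. F. Shorrocks. Ranking income distributions. *Economica*, 50, 1983.

U. Siddique, P. Weng, and M. Zimmer. Learning fair policies in multi-objective (deep) reinforcement learning with average and discounted rewards. In *ICML*, 2020.

U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. In *NeurIPS*, 2007.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

J. A. Weymark. Generalized Gini inequality indices. *Mathematical Social Sciences*, 1, 1981.

J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In *NeurIPS*, 2021.

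T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. In *ICML*, 2021.

X. Zhang, Y. Ma, and A. Singla. Task-agnostic exploration in reinforcement learning. In *NeurIPS*, 2020.

C. Zoli. Intersecting generalized Lorenz curves and the Gini index. *Social Choice and Welfare*, 16, 1999.

## A Proofs

Unmarked norms are sup norms.

### A.1 Standard Tools

**Variance.** For $d=d^\pi_s$ and any function $f$ on states, telescoping gives

$$\sum_xd(x)\big[f(s_x)-\gamma P_xf\big]=f(s).\tag{3}$$

Applied to $f^2$, this shows $\gamma\sum_x d(x)P_xf^2\le\sum_x d(x)f(s_x)^2$. Writing $\operatorname{Var}_x$ for variance under $P_x$, we get

$$\gamma^2\sum_xd(x)\operatorname{Var}_x(f)\le\sum_xd(x)\big[f(s_x)^2-(\gamma P_xf)^2\big]\le2\|f\|\sum_xd(x)\,|f(s_x)-\gamma P_xf|.\tag{4}$$

**Bernstein's inequality on a net.** Let $\mathcal H$ be a finite family of functions that is independent of the samples at $x$. With probability at least $1-2|\mathcal H|e^{-\ell}$, every $f$ within $\zeta$ of a member of $\mathcal H$ satisfies

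$$|(\hat P_x-P_x)f|\le\sqrt{\frac{2\ell\operatorname{Var}_x(f)}{n(x)}}+\frac{2\ell\|f\|}{n(x)}+6\zeta.\tag{5}$$

This is trivial if $\ell\ge n(x)$. Otherwise, apply Bernstein's inequality to the nearby member, whose norm and standard deviation differ from those of $f$ by at most $\zeta$.

**Adapted sums.** Let $Y_t\in[0,b]$ be adapted, with conditional means $\mu_t$, and let $a\in(0,1]$. Each of the following holds for all partial sums with probability at least $1-e^{-\ell}$:

$$\sum Y_t\le2\sum\mu_t+b\ell,\qquad\quad\sum\mu_t\le(1+a)\Big(\sum Y_t+\frac{b\ell}a\Big).\tag{6}$$

Indeed, by convexity the conditional means of $e^{Y_t/b}$ and $e^{-aY_t/b}$ are at most $e^{2\mu_t/b}$ and $e^{-a\mu_t/((1+a)b)}$. Ville's inequality then gives (6).

### A.2 Proof of Lemma 4.2

*Claim 1.* Keep one point of $K$ from each occupied cell of a grid of side at most $\eta$.

*Claim 2.* Power means are continuous and pointwise ordered in $p$. For each integer $0\le i\le1/\eta$, the sets $\{v\in K:\mathrm W_p(v)\ge i\eta\}$ are therefore compact and nested. The nonempty ones have a common point, which we keep. The point with $i=\lfloor\max_K\mathrm W_p/\eta\rfloor$ serves $\mathrm W_p$.

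*Claim 3.* Let $\rho=(\eta/(2\,k!))^{1/k}$, so that $1/\rho\le2k\eta^{-1/k}$. Given $v\in[0,1]^g$, label rank $j$ by

$$\big(\lfloor v_j^\uparrow/\rho\rfloor,\ \lfloor\log_{1+\rho}j\rfloor\big).$$

Both entries are nondecreasing in $j$. Ranks with equal labels thus form $O(\rho^{-1}\ln(2g))$ consecutive blocks.

The *signature* of $v$ lists, for each block, its label, its last rank $j_1$, and the numbers $\lfloor \mathrm G_{l,j_1}(v)/\rho^k\rfloor$ for $1\le l\le k$. Since $\ln\rho^{-k}=O(k\ln k+\ln(2/\eta))$, the logarithm of the number of signatures is

$$O\big(k^2\eta^{-1/k}\ln(2g)\,[\ln(2g/\eta)+k\ln k]\big).$$

The term $k\ln k$ disappears if we record $\lfloor 2\mathrm G_{l,j_1}(v)/\eta\rfloor$ instead. We use this coarser signature, so recorded values are known to within $\eta/2$.

Let $v$ and $v'$ have the same signature. At the last rank of any block, and in particular at rank $g$, their values of $\mathrm G_{l,\cdot}$ differ by at most $\eta/2$ for all $l\le k$. Any other rank $j$ lies in a block $\{j_0+1,\dots,j_1\}$ with $j<j_1$, and so

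$$j-j_0\le j_1-(j_0+1)<\rho(j_0+1)\le\rho j.$$

Now unroll the identity $(\Sigma^lv^\uparrow)_j=(\Sigma^lv^\uparrow)_{j_0}+\sum_{j_0<i\le j}(\Sigma^{l-1}v^\uparrow)_i$. It expresses $\mathrm G_{k,j}(v)$ as a nonnegative combination of two kinds of terms:

- the numbers $\mathrm G_{l,j_0}(v)$ for $2\le l\le k$, which are absent if $j_0=0$;
- the entries $v^\uparrow_i$ for $j_0<i\le j$.

The coefficients depend only on $k$, $j$, and $j_0$. Evaluating at $\mathbf 1$ shows that they sum to 1. The entries have total coefficient

$$\frac{(\Sigma^{k-1}\mathbf 1)_{j-j_0}}{(\Sigma^{k-1}\mathbf 1)_j}=\prod_{i=0}^{k-2}\frac{j-j_0+i}{j+i}\le(k-1)!\,\rho^{k-1}.$$

Corresponding sorted entries of $v$ and $v'$ differ by at most $\rho$. Hence $|\mathrm G_{k,j}(v)-\mathrm G_{k,j}(v')|\le\eta/2+(k-1)!\,\rho^k\le\eta$.

It follows that $v+\eta\mathbf 1\succeq_kv'$. Every $\mathrm W\in\mathcal F_k$ then has $\mathrm W(v)\ge\mathrm W(v+\eta\mathbf 1)-\eta\ge\mathrm W(v')-\eta$. One point of $K$ per occupied signature is therefore an $\eta$-portfolio. □

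### A.3 Proof of Lemma 4.3

Let $r_w=w\cdot\mathbf R$ and $V^\pi_w=w\cdot\mathbf V^\pi$. Let $\hat V_w$ be the optimal empirical value function, with $\hat Q_w=r_w/H+\gamma\hat P\hat V_w$. Define the gap $\Delta_w(x)=\hat V_w(s_x)-\hat Q_w(x)\ge0$. Then

$$\hat V_w(s_x)-\gamma P_x\hat V_w=r_w(x)/H+\Delta_w(x)+\gamma(\hat P_x-P_x)\hat V_w.\tag{7}$$

Summing against $d=d^\pi_s$ and using (3) gives

$$\hat V_w(s)-V_w^\pi(s)=\langle d,\Delta_w\rangle+\gamma\langle d,(\hat P-P)\hat V_w\rangle.\tag{8}$$

**Rounding.** Let $J=\lceil\log_2(1/\eta)\rceil$ and $\mathcal N_0=\{0\}$. For $1\le j\le J$, let $\mathcal N_j$ consist of all averages of $\lceil2\cdot4^j\ln(4SA)\rceil$ vectors from $\{0,\pm e_1,\dots,\pm e_g\}$. Draw these vectors independently with mean $w$. Hoeffding's inequality and a union bound over pairs show that some $w^j\in\mathcal N_j$ has $\|r_{w^j}-r_w\|\le2^{-j}$. The same holds for $w^0=0$.

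Define $\pi_w$ to be greedy for $\hat Q_{w^J}$. Put $f_j=\hat V_{w^j}-\hat V_{w^{j-1}}$, so that $\|f_j\|\le3\cdot2^{-j}$.

**Concentration.** Fix a pair $x$ and an objective $w'$. Freeze the $Q$-value of $x$ at $u\in[-1,1]$ in the empirical Bellman operator. The resulting fixed point is independent of the samples at $x$. It is 1-Lipschitz in $u$, and it equals $\hat V_{w'}$ when $u=\hat Q_{w'}(x)$.

Let $\zeta=\eta/(48JH)$, and restrict $u$ to a grid. Every possible $f_j$ is then within $\zeta$ of one of $O(|\mathcal N_j||\mathcal N_{j-1}|/\zeta^2)$ functions independent of those samples. With probability at least $1-\frac{\delta}{6S}$, inequality (5) therefore holds for all $w$, $j$, and $x$, with $f=f_j$ and $\ell=\ell_j=O(4^j\iota^2)$. We work on this event.

**Summing over scales.** For a policy $\pi$, let $X=\gamma\sum_{j=1}^J\langle d,|(\hat P-P)f_j|\rangle$. We claim that

$$\hat V_{w^J}(s)-V^\pi_{w^J}(s)\le\eta+X\quad\Longrightarrow\quad X\le\eta.\tag{9}$$

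Since $\hat V_{w^j}=f_1+\dots+f_j$, the last term of (8) has magnitude at most $X$ for each $w^j$. Under the hypothesis of (9), it follows that

$$\langle d,\Delta_{w^j}\rangle\le\eta+2X+2\|r_{w^j}-r_{w^J}\|=O(2^{-j}+X).$$

Subtracting (7) for $w^{j-1}$ from (7) for $w^j$ now gives $\sum_xd(x)|f_j(s_x)-\gamma P_xf_j|=O(2^{-j}+X)$. By (4) and $2^j\le2/\eta$,

$$\gamma^2\sum_xd(x)\operatorname{Var}_x(f_j)=O\big(4^{-j}(1+X/\eta)\big).$$

Sum (5) against $d$, apply Cauchy-Schwarz and (1), and sum over $j$. The result is

$$X\le O\Big(J\iota\sqrt{\theta(1+X/\eta)}+\iota^2\theta/\eta\Big)+6JH\zeta\le\frac\eta4\sqrt{1+X/\eta}+\frac\eta4.$$

The last step uses $J=O(\iota)$ and a small enough constant in $\theta$. This implies $X\le\eta$, which proves (9).

**Conclusion.** For $\pi=\pi_w$, the gap term in (8) vanishes at $w^J$, so (9) applies. Thus $V^{\pi_w}_{w^J}(s)\ge\hat h(w^J)-\eta$.

A truly optimal policy for $w^J$ has at least this value, so (9) applies to it as well. Since gaps are nonnegative, (8) gives $h(w^J)\le\hat h(w^J)+\eta$. Replacing $w^J$ by $w$ changes each side of these two inequalities by at most $\eta$. □

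### A.4 Proof of Proposition 4.4

**Rewards.** By Hoeffding's inequality, with probability at least $1-\frac\delta{6S}$ we have $\|\hat{\mathbf R}(x)-\mathbf R(x)\|=O(\sqrt{\iota/n(x)})$ for all $x$. By Cauchy-Schwarz and (1), replacing $\mathbf R$ by $\hat{\mathbf R}$ changes every value vector from $s$ by $O(\sqrt{\iota\theta/H})\le\eta$. Condition on table 1. It now suffices to prove $12\eta$-optimality when $\mathbf R=\hat{\mathbf R}$.

**The case $D=S$.** Apply (5) to a grid of $[0,1]^S$, with $\zeta=\eta/(48H)$ and $\ell=O(S\iota)$. Let $f$ be one beneficiary's empirical value function under a deterministic stationary policy $\pi$. Let $X=\gamma\langle d^\pi_s,|(\hat P-P)f|\rangle$.

On the pairs played by $\pi$, identity (7) holds for $f$ with zero gap. Hence the evaluation error at $s$ is at most $X$. By (4), (5), and (1),

$$X\le2\sqrt{\ell\theta(1+X)}+2\ell\theta+\eta/8,$$

so $X\le\eta$. Every mixture is thus evaluated to within $\eta$, and step 2 returns a $2\eta$-optimal policy.

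**The case $D<S$.** Condition also on table 2, and suppose that the conclusion of lemma 4.3 holds. This fixes $\mathcal U$ and the map $w\mapsto\pi_w$. For the analysis, extend table 3 to infinite independent sequences.

Fix $u\in\mathcal U$. Its run reads each entry at most once. Given the past, its $t$th episode therefore has the law of a true episode under $\pi_{w_t}$. The conditional mean of $Z_t$ is within $\gamma^L\le\eta$ of $\mathbf V^{\pi_{w_t}}(s)$.

Let $\bar Z$ and $\bar{\mathbf V}$ be the averages of $Z_t$ and $\mathbf V^{\pi_{w_t}}(s)$ over $t$. Exponential weights with rate $\eta$, on $2g$ experts with gains in $[-1,1]$, has regret at most $\ln(2g)/\eta+\eta T/2\le\eta T$. Thus

$$\|u-\bar Z\|\le\frac1T\sum_tw_t\cdot(u-Z_t)+\eta.$$

Since $u\in\hat{\mathcal V}$, lemma 4.3 gives $w_t\cdot(u-\mathbf V^{\pi_{w_t}}(s))\le3\eta$. By Azuma's inequality, except with probability $(2g+1)e^{-cT\eta^2}$,

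$$\frac1T\sum_tw_t\cdot(\mathbf V^{\pi_{w_t}}(s)-Z_t)\le2\eta\qquad\text{and}\qquad\|\bar Z-\bar{\mathbf V}\|\le2\eta.$$

Together these bounds give $\|\bar{\mathbf V}-u\|\le8\eta$.

Next we check that the finite table suffices. An episode reads at most $L$ entries at $x$. In conditional expectation it reads at most $d^{\pi_{w_t}}_s(x)\le\theta n(x)$. Take $\ell'=\ln(12S^2A|\mathcal U|/\delta)=O(D\iota)$. By (6), except with probability $e^{-\ell'}$, the run reads at most

$$2T\theta\,n(x)+L\ell'\le n(x)$$

entries at $x$. Here $2T\theta\le\frac12$ and $L\ell'\le n_0/2$, by the choice of constants in $\theta$ and $n_0$.

Since $|\mathcal U|\le e^D$, all these events hold for every $u$ and $x$, except with probability $\frac\delta{6S}$.

Finally, the bound $h\le\hat h+3\eta$ and the separation theorem place every point of $\mathcal V(s)$ within $3\eta$ of $\hat{\mathcal V}$. For every $\mathrm W\in\mathcal W$, the returned mixture therefore satisfies

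$$\mathrm W(\bar{\mathbf V})\ge\max_{\mathcal U}\mathrm W-8\eta\ge\max_{\hat{\mathcal V}}\mathrm W-9\eta\ge\max_{\mathcal V(s)}\mathrm W-12\eta.\qquad\square$$

### A.5 Proof of Theorem 4.5

With a simulator, take $n(x)=\max\{n_0,\lceil H/\theta\rceil\}$ for all $x$. These counts cover every state. Proposition 4.4 and a union bound over states give the claim.

For the episodic learner, we use the following properties of the weights (Jin et al., 2018, section 4):

$$\sum_{i\le t}\alpha_t^i=1,\qquad\alpha_t^i\le\frac{2L}t,\qquad\sum_{t\ge i}\alpha^i_t=1+\frac1L.$$

**Number of pilot episodes.** Let $K=\lceil CSAB\ell/\phi\rceil$, so that $\ln(KL)=O(\ell)$. Consider the first $K$ pilot episodes, or all of them if there are fewer. Let $\Phi_h$ be the sum of $U_h(s_h)$ over these episodes, each term evaluated at the start of its episode.

Actions are greedy, so (2) bounds each term, apart from at most $SA$ first visits. Each $Y_i$ is a term of $\Phi_{h+1}$, and its weights $\alpha_t^i$ total at most $1+1/L$. Therefore

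$$\Phi_h\le\Big(1+\frac1L\Big)^2\Phi_{h+1}+\sum_{\text{episodes}}\min\Big\{1,\frac B{\nu(x_h)}\Big\}+O(SAL^2\ell^2).$$

At the $i$th pilot visit to $x$, its count at the start of the episode is at least $i-L$. Since $B\ge L$, the middle terms total $O(SAB\ell)$ over all $h$. Unrolling the recursion and using $B\ge L^3\ell$ gives $\Phi_0=O(SAB\ell)$. Each term of $\Phi_0$ exceeds $\phi$, so there are fewer than $K$ pilot episodes.

**The certificate.** For each $(x,h)$ and $t\le K$, apply the second bound in (6) to the variables $\alpha_t^iY_i$, with $a=1/L$ and $b=2L/t$. The values $U_h$ only decrease, and the counts $\nu$ only increase. Hence, with probability at least $1-\delta/4$, at all times

$$Q_h(x)\ge\min\{1,\ B/\nu(x)+P_xU_{h+1}\}.$$

By backward induction and Jensen's inequality, $U_0(s)\le\phi$ then implies, for every policy started at $s$,

$$\mathbb E\min\Big\{1,\sum_{h<L}\frac B{\nu(x_h)}\Big\}\le\phi.\tag{10}$$

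**Answering.** On first answering at $s$, freeze the current counts $\nu$ for that state. Let $\mathcal K=\{x:\nu(x)\ge BL\}$. Modify the MDP so that every pair outside $\mathcal K$ earns zero reward and leads to a new absorbing state with zero reward. The extra state affects only constants.

By (10), any policy leaves $\mathcal K$ within $L$ steps with probability at most $L\phi\le\eta/2$. Since $\gamma^L\le\eta/2$, the modification changes every value vector from $s$ by at most $\eta$.

For $x\in\mathcal K$, take $n(x)=\lfloor\nu(x)/24\rfloor\ge\nu(x)/48\ge n_0$. The other pairs of the modified MDP are known exactly, so we generate $n(x)=\max\{n_0,\lceil3H/\theta\rceil\}$ artificial samples per table for each.

Visits to $\mathcal K$ contribute at most 1 to the inner sum in (10), so their expected contribution is at most $\phi$. In the modified MDP, the sum in (1) thus splits into three parts:

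- visits to $\mathcal K$ before time $L$ contribute at most $48\phi/B\le\theta/3$;
- later visits to $\mathcal K$ contribute at most $H\gamma^L\le\theta/3$;
- all other pairs contribute at most $\theta/3$.

So $n$ covers $s$. The learner runs algorithm 1 on the modified MDP, splitting the first $3n(x)$ reserve samples at each $x\in\mathcal K$ into three tables. It uses this run for all later queries at $s$.

**Independence and cost.** Draw infinite reserve sequences in advance. The queried states, coins, and pilot transitions are independent of these sequences, and they determine all frozen counts. Conditioning on them, proposition 4.4 applies at every answered state. With total failure probability at most $\delta/2$, all answers are $16\eta=\varepsilon$-optimal in the original MDP.

It remains to check that the required reserve samples have been observed. Let $\nu'(x)$ count reserve visits. In each exploration episode, $\nu(x)$ and $\nu'(x)$ have the same conditional mean increment. The two bounds in (6) give $\nu(x)\le4\nu'(x)+5L\ell$ at all times. On $\mathcal K$, this implies $\nu'(x)\ge\nu(x)/8\ge3n(x)$.

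The same argument bounds the number of reserve episodes by $4K+5\ell$. These count bounds fail with total probability at most $\delta/4$. Since $B=\tilde O(H^3+D)$, the number of exploration steps is

$$O(KL)=\tilde O\Big(SAH\Big(\frac D{\varepsilon^2}+\frac{H(H^3+D)}\varepsilon\Big)\Big),$$

which is within the claimed bound. □

### A.6 Proof of Theorem 3.2

By lemma 4.2, $D=\tilde O(\min\{S,g,\varepsilon^{-1/k}\})$ whenever $\mathcal W\subseteq\mathcal F_k$. Theorem 4.5 then gives claims 2 and 3. For power means, apply it to $\mathrm W_p/\lambda$ with tolerance $\varepsilon/\lambda$, for which $D=\tilde O(1)$. The rest of the proof establishes claim 1.

**Step 1: Reduction to a simulator.** We use only finitely many queries. In the episodic protocol, repeat each query $m+1$ times. In KWIK-AF, after each answer, move the learner to an unanswered query. Every attempt that does not yield the desired answer costs at least one sample.

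In either case, we can simulate the interaction and stop before call $m+1$. It therefore suffices to consider algorithms that make at most $m$ simulator calls and, with probability at least $0.9$, answer all our queries correctly.

Both constructions below consist of *roots* and absorbing states. Every action at a root stays there with probability $\gamma$, and otherwise exits to an absorbing state. From a root, the absorbing states have normalized occupancy $\kappa=\gamma/(1+\gamma)\in[\frac13,\frac12]$.

Given a policy, let $\mu_a$ be the share of root occupancy spent on action $a$. Exits through $a$ account for occupancy $\kappa\mu_a$. The shares $\mu_a$ do not depend on the exit distributions.

**Step 2: The scalar bound.** Use $S-2$ roots with reward $\mathbf 0$, and two absorbing states with rewards $\mathbf 0$ and $\mathbf 1$. In the null MDP, all exits are uniform. In alternative $(s,a)$, that one pair exits to the rewarding state with conditional probability $\frac12+7\varepsilon$.

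Each class in the theorem contains a function with $\mathrm W(t\mathbf 1)=t$. In alternative $(s,a)$, an $\varepsilon$-optimal policy from $s$ has $7\varepsilon\kappa(1-\mu_a)\le\varepsilon$, so $\mu_a>\frac12$. Thus the action $\hat a_s$ of largest share equals $a$ with probability at least $0.9$.

Under the null, the probabilities $\Pr(\hat a_s=a)$ average at most $\frac12$. At least a sixth of the root pairs therefore have $\Pr(\hat a_s=a)\le0.6$. One of these is sampled at most $6m/((S-2)A)$ times in expectation. Each such sample contributes $O(\varepsilon^2/H)$ to the KL divergence from the null to that alternative. The divergence must be at least a positive constant, so

$$m\ge c\,SAH/\varepsilon^2.\tag{11}$$

This settles the power means. For $\mathcal G_k$, let

$$\beta=2^{14}\varepsilon,\qquad M=\Big\lfloor\min\Big\{\frac S4,\ \frac{g-2}2,\ \frac{\beta^{-1/k}}8\Big\}\Big\rfloor.$$

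If $M<\max\{64,8\ln A\}$, then $\min\{S,g,\varepsilon^{-1/k}\}=O(\ln A)$, and (11) suffices. Otherwise, we prove $m\ge c\,SAHM/\varepsilon^2$. Put $g'=2M+2$ and $\tau=(2g')^{-k}$. Then $\beta\le\tau\le2^{-8}$.

**Step 3: The welfare functions.** On $\mathbb R^{g'}$, let $(\nabla w)_i=w_i-w_{i+1}$, with $w_{g'+1}=0$. Summation by parts gives $w\cdot v=(\nabla^{k-1}w)\cdot(\Sigma^{k-1}v)$. Hence, if $\nabla^{k-1}w\ge0$ and $w\ne0$, the function $\sum_{i\le g'}w_iv_i^\uparrow/\|w\|_1$ belongs to $\mathcal G_k$.

Define $\bar w$ by $\nabla^{k-1}\bar w=2^{k-1}\tau\mathbf 1$. It is nonnegative and nonincreasing, and $\|\bar w\|_1\le2^{k-1}\tau(g')^k=\frac12$. For $\sigma\in\{\pm1\}^{2M}$, let

$$w^\sigma=e_1+\bar w+\tau\,(0,0,\sigma).$$

We have $\nabla e_1=e_1$ and $\|\nabla^{k-1}(0,0,\sigma)\|\le2^{k-1}$, so $\nabla^{k-1}w^\sigma\ge0$. Thus $w^\sigma$ defines a function $\mathrm W^\sigma\in\mathcal G_k$. Also, $\|w^\sigma\|_1\le2$.

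**Step 4: The MDPs.** There are $2M$ absorbing states $(j,\pm)$, for $1\le j\le M$, and $S-2M\ge S/2$ roots. Each root pair $(s,a)$ has hidden signs $\xi_{s,a}\in\{\pm1\}^M$. Given an exit, it moves to $(j,\pm)$ with probability $(1\pm\beta\xi_{s,a,j})/2M$.

Choose codewords $\chi_1,\dots,\chi_A\in\{\pm1\}^M$ with pairwise inner products at most $M/2$. Greedy selection succeeds, because each codeword excludes at most an $e^{-M/8}\le1/A$ fraction of the cube.

Give each pair features $y\in\mathbb R^{2M}$ and $z\in\mathbb R$ as follows.

- At a root, action $a$ has $y=(0,\chi_a/M)$ and $z=0$.
- At $(j,\pm)$, the first action has sign $f=1$ and the others have sign $f=-1$. The features are $y=(fe_j,0)$ and $z=\pm f$.

Rewards are deterministic. Beneficiaries 1 and 2 receive

$$\frac14+\frac z8-\psi(y)\quad\text{and}\quad\frac14-\frac z8-\psi(y),\qquad\text{where}\quad\psi(y)=\frac{\sum_i\bar w_{i+2}\,y_i}{32(1+\bar w_1+\bar w_2)}.$$

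For $1\le i\le2M$, beneficiary $i+2$ receives $\frac12+\frac i{8M}+\frac{y_i}{32}$. Any remaining beneficiaries receive 1. All rewards lie in $[0,1]$.

Fix a root and drop its index. From now on, $y$ and $z$ denote the normalized discounted averages of the features under a policy. The value vector is given by the reward formulas at these averages.

The two states $(j,\pm)$ together receive a $1/M$ share of every exit, so $\|y\|\le1/M$. Consequently, beneficiaries 1 and 2 are the poorest, and beneficiary $i+2$ has rank $i+2$. The term $\psi$ cancels the contribution of $\bar w$ through $y$, which leaves

$$\mathrm W^\sigma(\mathbf V^\pi)=\text{const}+\frac{\tau\,\sigma\cdot y-4\omega|z|}{32\|w^\sigma\|_1},\qquad\omega=1+\bar w_1-\bar w_2\ge1.\tag{12}$$

The constant does not depend on the policy.

**Step 5: What a good policy reveals.** Let $f_{a,j,\pm}\in[-1,1]$ be the policy's discounted average sign at $(j,\pm)$ after an exit through $a$, taken to be 0 if $\mu_a=0$. The hidden signs affect only which absorbing state is entered. Thus these averages, like $\mu$, can be computed from the policy without knowing $\xi$.

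Let $p=(f_{a,j,+}+f_{a,j,-})/2$ and $q=(f_{a,j,+}-f_{a,j,-})/2$. Write $\mathsf E$ for the average over $a\sim\mu$ and uniform $j$.

Consider the query $\sigma=(\varsigma,\chi_b)$, for an action $b$ and a pattern $\varsigma\in\{\pm1\}^M$. Put $\Gamma=1-\sigma\cdot y$. Direct calculation gives

$$z=\kappa\,\mathsf E[q+\beta\xi_{a,j}p],\qquad\Gamma=\kappa\,\mathsf E\big[1-\varsigma_j(p+\beta\xi_{a,j}q)\big]+(1-\kappa)\,\mathsf E\Big[1-\frac{\langle\chi_a,\chi_b\rangle}M\Big].\tag{13}$$

Both terms of $\Gamma$ are nonnegative, since $|p|+|q|\le1$.

As a comparison policy, always play $b$ at the root, and take $p=(1-\beta)\varsigma_j$ and $q=-\beta\xi_{b,j}p$. This is feasible because $|p|+|q|=1-\beta^2$. It has $z=0$ and $\Gamma\le2\kappa\beta\le\beta$.

By (12), every $\varepsilon$-optimal policy therefore satisfies

$$\tau\Gamma+4|z|\le\tau\beta+64\varepsilon\le\beta/128.$$

Hence $|z|\le\beta/512$ and $\Gamma\le1/128$. From (13), we then obtain

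$$\mathsf E|p-\varsigma_j|=\mathsf E[1-\varsigma_jp]\le3\Gamma+\beta,\qquad1-\mu_b\le4\Gamma.$$

Define $F_b(\varsigma)=-\mathsf E[q]/\beta$, which depends only on the returned policy. The preceding bounds give

$$\Big|F_b(\varsigma)-\frac{\langle\xi_b,\varsigma\rangle}M\Big|\le\frac{|z|}{\kappa\beta}+\mathsf E|p-\varsigma_j|+2(1-\mu_b)\le\frac3{512}+\frac7{256}+\frac1{16}<\frac18.$$

Let $\hat\xi_b$ maximize $F_b$. If all answers are correct, then $F_b(\hat\xi_b)\ge F_b(\xi_b)\ge\frac78$, so $\langle\xi_b,\hat\xi_b\rangle\ge\frac34M$.

Repeat this at every root and action. There are $N=(S-2M)AM$ hidden signs in total, and with probability at least $0.9$ we obtain an estimate with $\langle\xi,\hat\xi\rangle\ge\frac34N$.

**Step 6: Information.** Let $\mathbb P$ be the joint law of a uniformly random $\xi$ and the algorithm's transcript. Let $\mathbb Q$ be the corresponding law when the simulator uses uniform exits regardless of $\xi$.

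Each call contributes at most $\beta^2/H$ to the KL divergence. Indeed, an exit has probability $1/H$, and its distribution has $\chi^2$ divergence $\beta^2$ from uniform. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le m\beta^2/H$.

Under $\mathbb Q$, the estimate is independent of $\xi$. By Hoeffding's inequality, the event $\langle\xi,\hat\xi\rangle\ge\frac34N$ then has probability at most $e^{-9N/32}$. Data processing gives

$$\frac{m\beta^2}H\ge0.9\cdot\frac{9N}{32}-\ln2\ge\frac N8.$$

Therefore $m\ge SAHM/(16\beta^2)$. Since $M\ge c\min\{S,g,\varepsilon^{-1/k}\}$, claim 1 follows. □
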